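# A Short Proof of the "Less is More" Theorem for Mean-Field D2D Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In device-to-device (D2D) offloading, an operator pays users to compute for their peers, and each task served may transmit malware. Xu, Chen, Liu and Shen showed that the optimal reward under such attacks solves the attack-free design problem with one added constraint. We give a shorter, self-contained proof in their setting: a mean-field epidemic, finitely many user types with strictly concave valuations and linear costs, and constant participation strategies. Risk never raises a user's participation, and the infected fraction cannot grow exponentially forever. These two facts show that the work delivered in equilibrium is the smaller of the attack-free supply and the reciprocal of the effective infection rate. The theorem follows without locating the equilibrium. We also prove that the equilibrium exists and is unique. No utility function or best response is differentiated.

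## I. Introduction

D2D offloading lets a network operator draw on the idle processors of mobile devices. Serving a task is costly, so the operator must pay for it. Serving also exposes a device to infection by the requester, and an infected device can do no work until it recovers. A larger reward thus attracts more participation but may disable more of the participants.

Xu, Chen, Liu and Shen [1] modeled this trade-off as a Stackelberg game coupled to a Susceptible-Infected-Susceptible (SIS) epidemic. Let $A(r)$ be the average participation that a reward of $r$ per task would induce without attacks, and let $\tau$ be the effective infection rate. Their main result [1, Theorem 2] says that the operator may ignore the attack, provided that it imposes $A(r)\le 1/\tau$. They call this phenomenon "less is more."

Their proof has four stages. It analyzes each user's first-order condition, including a threshold at which the user drops out. It then solves the steady-state equations for fixed actions. Next it inserts the best responses into those equations and differentiates to locate the equilibrium. Finally it compares two classes of rewards.

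This paper takes a shorter route within the same model, which is stated in Section III. Its contributions are the following.

(1) We show in a few lines that every equilibrium delivers work at the rate
$$\min\{A(r),\,1/\tau\}.$$
The argument uses no first-order condition, no fixed-point equation and no uniqueness of equilibrium. The main theorem (Theorem 2) then follows from the intermediate value theorem.

(2) We prove that the equilibrium exists and is unique (Theorem 1), so that the operator's problem is well defined. Two direct comparisons replace the derivative computations of [1].

(3) We use fewer hypotheses. Valuations need only be continuous, increasing, strictly concave and zero at zero. The smoothness and boundary conditions of [1] are dropped, as is the assumption that attack-free participation increases with the reward.

Section II discusses earlier work and Section III gives the model. Section IV treats a single user, Section V the population and Section VI the operator. Section VII concludes. The Appendix proves that the epidemic converges under fixed actions, which the equilibrium definition of [1] presupposes when there are several types.

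## II. Related Work

The model and the conclusions of Theorems 1 and 2 and Corollary 1 are due to [1], and we know of no other proof of them. A close precursor is Xu's link-formation game [2], which has the same foresighted utility without a recovery cost and is also analyzed through first-order conditions. We keep two ingredients of [1]: the function $G$ in the proof of Theorem 1, and the final step of lowering the reward until the constraint binds.

The equality between delivered work and $1/\tau$ under persistent infection also appears in [1], where it comes from the steady-state equations. It is an instance of the classical principle that each case produces one new case at an endemic state [3]. Gans [4] discusses the economic consequences of a reproduction number equal to one. We obtain the equality and its companion inequality together from the logarithmic growth rate of the infection. For a single type, that growth rate is used in [1, Proposition 5] to estimate convergence times.

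Our treatment of an individual user borrows three standard ideas: Dinkelbach's linearization of a ratio [5], Berge's continuity argument for maximizers [6], and monotone comparative statics [7]. Convergence of multigroup SIS models goes back to Lajmanovich and Yorke [8], and the Appendix uses a logarithmic Lyapunov function of the familiar Volterra type (see [9]). We prove each of these facts in the form in which it is used.

## III. System Model

### A. Users and Rewards

A continuum of user equipments (UEs) is divided into $K$ types, with population shares $w_k>0$ summing to one. The operator gains $b_0>0$ from each completed task. It pays $r\in[0,b_0]$ per task, up to a cap of $R>0$ per UE per unit time. A healthy UE of type $k$ that serves tasks at rate $a\ge0$ has utility
$$u_k(a)=v_k(\min\{ra,R\})-c_ka$$
per unit time, where $c_k>0$. We call $a$ its participation level.

**Assumption 1.** *Each $v_k$ is continuous, increasing and strictly concave on $[0,R]$, and $v_k(0)=0$.*

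The hypotheses of [1] imply this assumption. Let $a_k^{\mathrm{AF}}(r)$ be the maximizer of $u_k$, which is unique by Proposition 1 below. The attack-free supply is
$$A(r)=\sum_k w_k\,a_k^{\mathrm{AF}}(r).$$

### B. Attack Model

Let $\theta_k$ be the infected fraction of type $k$, and let $\theta=\sum_k w_k\theta_k$. Serving an infected requester transmits the infection with probability $\beta>0$, so a healthy UE at level $a$ is infected at rate $\beta\theta a$. An infected UE serves no tasks, pays $q_k\ge0$ per unit time, and recovers at rate $\delta>0$. The effective infection rate is $\tau=\beta/\delta$.

If the types use constant levels $\mathbf a=(a_1,\dots,a_K)$, then
$$\dot\theta_k=\beta\theta a_k(1-\theta_k)-\delta\theta_k. \tag{1}$$
Solutions remain in $[0,1]^K$. As in [1], some infection is present initially. Since $\dot\theta\ge-\delta\theta$, it follows that $\theta(t)>0$ for all $t$. The rate at which work is delivered, called the *effective participation level*, is
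$$E=\sum_k w_k(1-\theta_k)a_k.$$
A superscript $\infty$ denotes a limit as $t\to\infty$.

### C. The Operator's Problem

The operator announces $r$, and the UEs respond with the equilibrium defined in Section V. Writing $E^\infty(r)$ for the resulting long-run effective participation, the operator solves
$$\max_{0\le r\le b_0}\ (b_0-r)\,E^\infty(r). \tag{2}$$

## IV. Individual Participation Incentives

### A. Foresighted Utility

A UE discounts at rate $\rho>0$ and treats $\theta$ as constant. Let $U_k$ and $W_k$ be its normalized discounted utilities at level $a$ when it is healthy and infected, respectively. Conditioning on the next change of state gives
$$(\rho+\beta\theta a)U_k=\rho u_k(a)+\beta\theta aW_k,\qquad(\rho+\delta)W_k=-\rho q_k+\delta U_k.$$
Eliminating $W_k$ yields the foresighted utility of [1, Eq. (10)], which we write as
$$U_k(a,\theta)+q_k=\frac{u_k(a)+q_k}{1+\lambda\theta a},\qquad\lambda=\frac{\beta}{\rho+\delta}. \tag{3}$$
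In this form the risk appears only in the denominator.

### B. Optimal Participation Level

**Proposition 1.** *Under Assumption 1, for all $r\in[0,b_0]$ and $\theta\in[0,1]$, the function $U_k(\cdot,\theta)$ has a unique maximizer $a_k^*(\theta)$. It is continuous in $(r,\theta)$ and nonincreasing in $\theta$.*

*Proof.* Drop the index $k$, and let $V(a,\theta)$ be the ratio in (3). If $a>v(R)/c$, then $u(a)<0$ and so $V(a,\theta)<q=V(0,\theta)$. Hence $V(\cdot,\theta)$ attains a maximum $m\ge0$, and does so only in $[0,v(R)/c]$.

Its maximizers are those of the function $u(a)+q-m(1+\lambda\theta a)$, whose maximum is zero. For $r>0$, this function is strictly concave on $[0,R/r]$ and strictly decreasing afterwards. For $r=0$, it is strictly decreasing throughout. The maximizer is therefore unique.

Since $V$ is jointly continuous in $(a,r,\theta)$, a limit of maximizers is a maximizer. Compactness and uniqueness then give continuity.

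Finally, let $\theta<\theta'$. The function $g(a)=(1+\lambda\theta a)/(1+\lambda\theta'a)$ is positive and decreasing. For every $a>a^*(\theta)$,
$$V(a,\theta')=V(a,\theta)\,g(a)<m\,g(a)\le m\,g(a^*(\theta))=V(a^*(\theta),\theta').$$
Thus $a^*(\theta')\le a^*(\theta)$. ∎

At $\theta=0$ we have $U_k=u_k$, so
$$a_k^*(\theta)\le a_k^*(0)=a_k^{\mathrm{AF}}(r). \tag{4}$$
Also, $A$ is continuous and $A(0)=0$. For $r>0$ the maximizer lies in $[0,R/r]$, so restricting actions to that interval, as [1] does, changes nothing.

## V. Interdependent Security Risks

### A. Attack under Fixed Participation

For fixed $\mathbf a$, the solution of (1) converges to a rest point that does not depend on the initial infection (see the Appendix). The main theorem rests on the following property of this limit.

**Proposition 2.** *For any fixed $\mathbf a$ and any initial state with $\theta(0)>0$, we have $E^\infty\le1/\tau$, with equality if $\theta^\infty>0$.*

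*Proof.* Averaging (1) with the weights $w_k$ gives
$$\frac{d}{dt}\ln\theta=\beta\,(E-1/\tau). \tag{5}$$
If $E^\infty>1/\tau$, then $\ln\theta\to+\infty$, contradicting $\theta\le1$. If $E^\infty<1/\tau$, then $\ln\theta\to-\infty$, so $\theta^\infty=0$. ∎

### B. Attack with Strategic UEs

**Definition 1** ([1, Definition 2]). A profile of constant participation levels, one for each UE, is a *Nash equilibrium* (NE) if every UE's level maximizes its foresighted utility at the limit $\theta^\infty$ produced by that profile.

By Proposition 1, all UEs of type $k$ choose the same level $a_k=a_k^*(\theta^\infty)$ in an NE. Thus (1) describes every equilibrium.

**Proposition 3.** *Under Assumption 1, every NE satisfies*
$$E^\infty=\min\{A(r),\,1/\tau\}. \tag{6}$$

*Proof.* We have $E^\infty\le A(r)$ by (4), and $E^\infty\le1/\tau$ by Proposition 2. If $\theta^\infty=0$, then every $\theta_k^\infty$ is zero and $a_k=a_k^{\mathrm{AF}}(r)$, so the first bound is attained. If $\theta^\infty>0$, the second is attained. ∎

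This determines the operator's payoff. It remains to check that there is an equilibrium. The next theorem does so and recovers all of [1, Theorem 1].

**Theorem 1.** *Under Assumption 1, the following hold for each $r\in[0,b_0]$.*

1. *There is exactly one NE.*
2. *In it, all UEs of type $k$ choose the same level $a_k$.*
3. *If $A(r)\le1/\tau$, then $\theta^\infty=0$ and $a_k=a_k^{\mathrm{AF}}(r)$ for all $k$. Otherwise, $\theta^\infty>0$ and $\sum_kw_ka_k>1/\tau$.*

*Proof.* Part 2 was shown above. At a rest point of (1) we have $1-\theta_k=1/(1+\tau\theta a_k)$, so $E$ equals
$$G(\mathbf a,\theta)=\sum_k\frac{w_ka_k}{1+\tau\theta a_k}. \tag{7}$$
This function increases in each $a_k$, strictly decreases in $\theta$ unless $\mathbf a=0$, and satisfies $G(\mathbf a,1)<1/\tau$.

Call a pair $(\mathbf a,\theta)$ *balanced* if $G(\mathbf a,\theta)\le1/\tau$, with equality if $\theta>0$. By Proposition 2, any $\mathbf a$ and the limit it produces form a balanced pair. Two balanced pairs cannot have $\theta'>\theta$ and $\mathbf a'\le\mathbf a$ coordinatewise, since that would give
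$$1/\tau=G(\mathbf a',\theta')<G(\mathbf a',\theta)\le G(\mathbf a,\theta)\le1/\tau. \tag{8}$$
Taking $\mathbf a'=\mathbf a$ shows that the limit produced by $\mathbf a$ is the only $\theta$ that balances it. The equilibria therefore correspond exactly to the balanced pairs $(\mathbf a^*(\theta),\theta)$.

Since $\mathbf a^*$ is nonincreasing, (8) allows at most one such pair. The continuous function $G(\mathbf a^*(\theta),\theta)$ equals $A(r)$ at $\theta=0$ and is below $1/\tau$ at $\theta=1$. If $A(r)\le1/\tau$, then $\theta=0$ gives the pair. Otherwise the function equals $1/\tau$ at some $\theta>0$. This $\theta$ gives the pair, and $\sum_kw_ka_k=G(\mathbf a,0)>G(\mathbf a,\theta)=1/\tau$. ∎

## VI. Optimal Reward Mechanism Design

**Theorem 2.** *In the model of Section III, under Assumption 1, problem (2) has the same optimal value and the same nonempty set of optimal rewards as the constrained attack-free problem*
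$$\max_{0\le r\le b_0}\ (b_0-r)A(r)\qquad\text{subject to}\qquad A(r)\le1/\tau. \tag{9}$$

*Proof.* By (6), the objective of (2) is
$$F(r)=(b_0-r)\min\{A(r),1/\tau\}.$$
It is continuous, so it attains its maximum, and it agrees with the objective of (9) on the feasible set.

Suppose that $A(r)>1/\tau$. Since $A$ is continuous and $A(0)=0$, some $r'<r$ has $A(r')=1/\tau$. Then
$$F(r')=(b_0-r')/\tau>(b_0-r)/\tau=F(r).$$
Hence every maximizer of $F$ is feasible for (9), which proves the theorem. ∎

**Remark.** The range of rewards matters. The condition $v_k(R)>c_kR/r$ in [1, Assumption 1] fails for small $r$, although the search range in [1] starts at zero. Our proof covers these small rewards. One could instead confine $r$ to an interval on which all the assumptions of [1] hold, including the monotonicity of $A$. The same comparison then proves equivalence whenever (9) has a feasible point in that interval.

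**Corollary 1.** *Under Assumption 1:*

1. *The infection dies out at every optimal reward.*
2. *The operator's optimal utility is nonincreasing in $\tau$.*
3. *For every reward $\hat r$ that is optimal without attacks, some reward $r^*\le\hat r$ is optimal under attacks.*

*Proof.* Part 1 follows from Theorem 2 and Theorem 1(3). Part 2 holds because $A$ does not depend on $\tau$. For part 3, if $\hat r$ is feasible for (9), then it solves (9). Otherwise $F(r)\le(b_0-r)/\tau<F(\hat r)$ for all $r>\hat r$. ∎

For example, let $v_k(x)=\gamma_k\sqrt x$ with $\gamma_k>0$, and take $R$ large enough that the cap never binds. Then $A(r)=\kappa r$, where $\kappa=\sum_kw_k\gamma_k^2/(4c_k^2)$. The optimal reward is $\min\{b_0/2,\ 1/(\kappa\tau)\}$.

## VII. Conclusions

In the mean-field model of [1], delivered work has two upper bounds. The users' incentives limit it to the attack-free supply, and the epidemic limits it to $1/\tau$. The first bound is attained when the infection dies out and the second when it persists. The "less is more" theorem follows because paying for supply beyond the second bound buys no further work. The argument also explains why the discount rate and the recovery costs do not affect the optimal reward: neither appears in either bound.

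## Appendix: Convergence under Fixed Participation

**Lemma.** *For each $\mathbf a\ge0$, all solutions of (1) in $[0,1]^K$ with $\theta(0)>0$ converge to the same rest point.*

*Proof.* The function $G(\mathbf a,\cdot)$ in (7) is continuous and $G(\mathbf a,1)<1/\tau$. We can therefore choose $\theta^*\in[0,1)$ with $\tau G(\mathbf a,\theta^*)\le1$, and with equality if $\theta^*>0$. Put $s_k^*=1/(1+\tau\theta^*a_k)$. Then
$$1-\sum_kw_ks_k^*=\tau\theta^*G(\mathbf a,\theta^*)=\theta^*.$$
In the variables $s_k=1-\theta_k$, equation (1) reads $\dot s_k=\delta(1-s_k-\tau\theta a_ks_k)$. Thus $(s_k^*)$ is a rest point, and $s_k(t)>0$ for $t>0$. For such $t$, define
$$H=-\theta^*\ln\theta-\sum_kw_ks_k^*\ln s_k\ \ge0.$$
Using (5) and $\tau\theta^*a_k=1/s_k^*-1$, we obtain
$$\frac{\dot H}{\delta}=\Big(\theta^*+\sum_kw_ks_k^*\Big)+\Big(\tau G(\mathbf a,\theta^*)\,\theta+\sum_kw_ks_k\Big)-\sum_kw_k\Big(\frac{s_k}{s_k^*}+\frac{s_k^*}{s_k}\Big).$$
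The first bracket equals one and the second is at most one. Hence
$$\frac{\dot H}{\delta}\le-\sum_kw_k\frac{(s_k-s_k^*)^2}{s_ks_k^*}\le-\sum_kw_k(s_k-s_k^*)^2.$$
Since $H\ge0$, the last sum is integrable over $[1,\infty)$. It is nonnegative and has a bounded derivative, so it tends to zero. ∎

## References

[1] J. Xu, L. Chen, K. Liu, and C. Shen, "Designing security-aware incentives for computation offloading via device-to-device communication," arXiv:1611.03841. Statement numbers refer to the arXiv text.

[2] J. Xu, "Stochastic epidemic networks with strategic link formation," arXiv:1607.05699, 2016.

[3] H. W. Hethcote, "The mathematics of infectious diseases," *SIAM Review*, vol. 42, no. 4, pp. 599–653, 2000.

[4] J. S. Gans, "The economic consequences of $\hat R=1$: Towards a workable behavioural epidemiological model of pandemics," *Review of Economic Analysis*, vol. 14, no. 1, pp. 3–25, 2022.

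[5] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, pp. 492–498, 1967.

[6] C. Berge, *Topological Spaces*. Oliver and Boyd, 1963.

[7] P. Milgrom and C. Shannon, "Monotone comparative statics," *Econometrica*, vol. 62, no. 1, pp. 157–180, 1994.

[8] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

[9] N. Cangiotti, M. Capolli, M. Sensi, and S. Sottile, "A survey on Lyapunov functions for epidemic compartmental models," arXiv:2301.11947, 2023.
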